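# Gaussian Information Bottleneck from the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Chechik, Globerson, Tishby and Weiss showed that the information bottleneck problem for jointly Gaussian variables is solved by a noisy linear projection on the canonical correlation directions, with explicit weights. We give a short, self-contained proof that this projection is optimal among all encoders, linear or not, in every dimension and for every value of the tradeoff parameter $\beta$. The proof rests on one observation: conditioning on the proposed solution caps the squared canonical correlations at $1/\beta$. A contraction inequality for this conditional law then bounds the objective from below, with equality at the proposed solution. We prove the inequality by writing a Gaussian as a sum of exchangeable pieces, using only the chain rule and data processing. The argument needs no entropy power inequality and no reduction to scalar problems, and it takes no derivative.

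**Keywords:** Information Bottleneck, Gaussian Variables, Strong Data Processing, Canonical Correlation Analysis

## 1. Introduction

A useful summary of a signal $X$ should be small and should still predict a target $Y$. The information bottleneck (IB) of Tishby et al. (1999) measures both requirements by mutual information, and asks for the encoder that solves

$$\min_{p(t|x)} \mathcal L(T),\qquad \mathcal L(T)\equiv I(X;T)-\beta I(T;Y). \tag{1}$$

Chechik et al. (2005) solved this problem for jointly Gaussian $X$ and $Y$. Their derivation has two parts. The first restricts the search to linear encoders with Gaussian noise. It is quoted from Globerson and Tishby (2004) and depends on the entropy power inequality (EPI). The second finds the stationary points of a matrix function and compares their values. The shortest later derivation that we know (Dikshtein et al., 2022a) splits the problem into scalar problems, applies the EPI to each, and optimizes the division of the rate among them.

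The present paper verifies the solution directly. For any reference law $q$ on $X$, the average divergence of the posteriors $p(x|t)$ from $q$ equals $I(X;T)$ plus a constant that does not depend on the encoder. The same holds for $Y$. We are therefore free to choose the reference, and we choose *a posterior of the proposed solution*. With this choice, optimality follows from a strong data processing inequality. That inequality is classical, and we prove it in a few lines by the argument of Kamath and Nair (2015) for sums of independent variables. Our contribution is the reduction of the whole theorem to this one step.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 contains the entire proof. Section 5 deduces the information curve, and Section 6 compares the proof with earlier work. Appendix A adds a description of all the optimal encoders.

## 2. Gaussian Information Bottleneck

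Let $X\in\mathbb R^{d}$ and $Y\in\mathbb R^{d'}$ be centered and jointly Gaussian, with invertible covariances $\Sigma_x,\Sigma_y$. Write $\Sigma_{x|y}=\Sigma_x-\Sigma_{xy}\Sigma_y^{-1}\Sigma_{yx}$. A *representation* is a variable $T$, with values in any measurable space, that is drawn from an encoder $p(t|x)$, so that $Y-X-T$ is a Markov chain.

Let $\mathbf v_1^\top,\dots,\mathbf v_d^\top$ be left eigenvectors of $\Sigma_{x|y}\Sigma_x^{-1}$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. By the spectral theorem for $\Sigma_x^{-1/2}\Sigma_{x|y}\Sigma_x^{-1/2}$, the eigenvalues lie in $[0,1]$ and we may take

$$\mathbf v_i^\top\Sigma_x\mathbf v_j=r_i\delta_{ij},\qquad \mathbf v_i^\top\Sigma_{x|y}\mathbf v_j=\lambda_ir_i\delta_{ij},\qquad r_i>0. \tag{2}$$

This is automatic when the eigenvalues are distinct.

The formula for the solution divides by $\lambda_i$, so it presupposes $\lambda_1>0$, and we assume this throughout. Then $I(T;Y)\le I(X;Y)<\infty$, and $\mathcal L(T)$ is always defined in $(-\infty,\infty]$. (If $\lambda_1=0$, then $\mathbf v_1^\top X$ is a function of $Y$. Encoding it with vanishing noise sends $\mathcal L$ to $-\infty$ for every $\beta>1$.)

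We use two textbook properties of the Kullback–Leibler divergence $D$ (see Polyanskiy and Wu, 2025). The first is *data processing*: passing two laws through the same channel does not increase their divergence. The second is the *chain rule*, in the form

$$D(P_{UV}\|Q_U\times Q_V)=I(U;V)+D(P_U\|Q_U)+D(P_V\|Q_V), \tag{3}$$

where the information is computed under $P$. Taking $Q_V=P_V$ gives

$$\mathbb E_V\,D(P_{U|V}\|Q_U)=I(U;V)+D(P_U\|Q_U). \tag{4}$$

These identities hold in $[0,\infty]$, with no smoothness or moment conditions.

## 3. The Optimal Projection

The following is Theorem 3.1 of Chechik et al. (2005), together with the optimality among nonlinear encoders that they quote.

**Theorem 3.1** *Let $\beta\ge0$, and let $\beta_i^c=1/(1-\lambda_i)\in(1,\infty]$. Let $A$ be the $d\times d$ matrix whose $i$-th row is $\alpha_i\mathbf v_i^\top$, where*

$$\alpha_i=\begin{cases}\sqrt{\dfrac{\beta(1-\lambda_i)-1}{\lambda_ir_i}} & \beta>\beta_i^c,\\[2mm] 0&\beta\le\beta_i^c.\end{cases}$$

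*Then $T^*=AX+\xi$, with independent noise $\xi\sim N(0,I_d)$, minimizes $\mathcal L$ over all representations.*

The proof explains the weights. Observing $T^*$ weakens the correlation that remains between $X$ and $Y$. The weight $\alpha_i$ is the smallest one that brings the $i$-th squared correlation to $1/\beta$ or below. A direction whose squared correlation $1-\lambda_i$ is already that small gets weight zero.

## 4. Deriving the Optimal Projection

We first pass to the canonical coordinates of Hotelling (1935). Replace $X$ by the vector with entries $X_i=\mathbf v_i^\top X/\sqrt{r_i}$. By (2), we now have $\Sigma_x=I_d$ and $\Sigma_{x|y}=\Lambda\equiv\mathrm{diag}(\lambda_i)$.

Let $\hat X=\mathbb E[X|Y]$. Its covariance, and its cross-covariance with $X$, both equal $I_d-\Lambda$. The law of $X$ given $Y$ is $N(\hat X,\Lambda)$, so the law of $T$ given $Y$ depends only on $\hat X$, and $I(T;Y)=I(T;\hat X)$. We may therefore replace $Y$ by the vector with entries $Y_i=\hat X_i/\sqrt{1-\lambda_i}$, using a fresh independent $N(0,1)$ variable for $Y_i$ when $\lambda_i=1$. This leaves $\mathcal L$ unchanged, and the model becomes

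$$Y_i=\sqrt{1-\lambda_i}\,X_i+\sqrt{\lambda_i}\,N_i,\qquad T_i^*=a_iX_i+\xi_i . \tag{5}$$

Here all the $X_i,N_i,\xi_i$ are independent $N(0,1)$ variables, and $a_i=\alpha_i\sqrt{r_i}$. The definition of $\alpha_i$ reads

$$1+\lambda_ia_i^2=\max\{1,\ \beta(1-\lambda_i)\}. \tag{6}$$

### 4.1 Contraction of divergence

**Lemma 4.1** *Let $0<\theta<1$. Under a law $q$, let $(X_i,Y_i)$, $1\le i\le d$, be independent centered Gaussian pairs with positive variances and with correlations satisfying $\rho_i^2\le\theta$. For any law $\mu$ on $\mathbb R^d$, let $\mu'$ be the output law of the channel $q(y|x)$ with input $\mu$. Then*

$$D(\mu'\|q_Y)\le\theta\,D(\mu\|q_X). \tag{7}$$

*Equality holds if $\mu$ is a translate of $q_X$ along coordinates for which $\rho_i^2=\theta$.*

**Proof:** Rescale all variances to one, and let $R=\mathrm{diag}(\rho_i)$. Translating $q_X$ by $m$ translates $q_Y$ by $Rm$. The input and output divergences are then $\|m\|^2/2$ and $\|Rm\|^2/2$, which gives the claim about equality.

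To prove (7), assume $D(\mu\|q_X)<\infty$ and let $f=d\mu/dq_X$. Fix positive integers $k\le n$ with $k/n\ge\theta$. Under a law $Q$, let $W_1,\dots,W_n\sim N(0,I_d/n)$ and $Z\sim N(0,I_d-\frac nkR^2)$ be independent, and put

$$X=W_1+\dots+W_n,\qquad Y=\tfrac nkR\,(W_1+\dots+W_k)+Z.$$

Both vectors have covariance $I_d$ and their cross-covariance is $R$, so $(X,Y)\sim q$.

Define a second law by $dP=f(X)\,dQ$. The weight depends only on $X$, so under $P$ we have $X\sim\mu$ and $Y\sim\mu'$. The weight is also a symmetric function of the $W_j$ alone. Hence the $W_j$ are exchangeable under $P$, while $Z$ keeps its law and remains independent of them.

Let $D_j$ be the divergence between the laws of $(W_1,\dots,W_j)$ under $P$ and under $Q$. Then $D_0=0$ and $D_n=\mathbb E_P\log f(X)=D(\mu\|q_X)$, so all the $D_j$ are finite. By (3) and exchangeability,

$$D_j-D_{j-1}=D_1+I(W_j;W_1,\dots,W_{j-1})=D_1+I(W_n;W_1,\dots,W_{j-1}). \tag{8}$$

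The right side is nondecreasing in $j$. The average of the first $k$ increments is therefore at most the average of all $n$, that is, $D_k/k\le D_n/n$. Under both laws $Y$ is obtained from $(W_1,\dots,W_k)$ through the same channel, so

$$D(\mu'\|q_Y)\le D_k\le\tfrac kn\,D(\mu\|q_X).$$

Taking the infimum over fractions $k/n\ge\theta$ gives (7). □

### 4.2 Proof of the theorem

If $\beta\le1$, then $A=0$, and data processing gives $\mathcal L(T)\ge0=\mathcal L(T^*)$. Now let $\beta>1$. By (5), given $T^*=t$ the $X_i$ are independent, with

$$X_i\sim N\!\left(\frac{a_it_i}{1+a_i^2},\ \frac1{1+a_i^2}\right). \tag{9}$$

Let $q_X$ be this law at $t=0$, and let $q(x,y)=q_X(x)\,p(y|x)$. Under $q$ the pairs $(X_i,Y_i)$ are independent and Gaussian. By (5) and (6), their squared correlations are

$$\rho_i^2=\frac{1-\lambda_i}{(1-\lambda_i)+\lambda_i(1+a_i^2)}=\frac{1-\lambda_i}{1+\lambda_ia_i^2}=\min\Big\{1-\lambda_i,\ \frac1\beta\Big\}. \tag{10}$$

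Thus Lemma 4.1 applies with $\theta=1/\beta$.

Let $T$ be any representation. By the Markov property, the input $\mu=p(x|t)$ has output $\mu'=p(y|t)$. Averaging (7) over $t$ and using (4), we obtain

$$\beta\,\big[I(T;Y)+D(p_Y\|q_Y)\big]\le I(X;T)+D(p_X\|q_X).$$

The two divergences are between nondegenerate Gaussians and are finite. Hence

$$\mathcal L(T)\ge\beta D(p_Y\|q_Y)-D(p_X\|q_X), \tag{11}$$

and the right side does not depend on $T$.

By (9), every posterior of $T^*$ is a translate of $q_X$ along coordinates with $a_i\ne0$. By (10), these coordinates have $\rho_i^2=1/\beta$. So for $T^*$ equality holds in (7) at every $t$, and therefore in (11). This proves Theorem 3.1. □

## 5. The Information Curve

By (5), the coordinates of $T^*$ are independent with variances $1+a_i^2$. Given $Y$, they are independent with variances $1+\lambda_ia_i^2$. Substituting (6) recovers the expressions of Chechik et al. (2005):

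$$I(X;T^*)=\frac12\sum_{i:\,\beta_i^c<\beta}\log\frac{(\beta-1)(1-\lambda_i)}{\lambda_i},\qquad I(T^*;Y)=\frac12\sum_{i:\,\beta_i^c<\beta}\log\frac{\beta-1}{\beta\lambda_i}. \tag{12}$$

For $\beta>0$, Theorem 3.1 shows that $I(X;T)\le I(X;T^*)$ implies $I(T;Y)\le I(T^*;Y)$. Unless $X$ and $Y$ are independent, the first sum in (12) grows continuously from $0$ to $\infty$ with $\beta$. Equation (12) therefore traces the whole optimal tradeoff, over all encoders.

## 6. Relation to Other Works

### 6.1 Earlier proofs

After quoting Gaussian optimality, Chechik et al. (2005) normalize the noise and differentiate with respect to $A$. They solve for a mixing matrix, separately in the full rank and low rank cases, and compare the resulting stationary points. None of these steps is used here.

The closest complete derivation is in the appendix of Dikshtein et al. (2022a). It has four steps:

1. Pass to canonical coordinates.
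2. Reduce to $d$ scalar problems by means of auxiliary variables.
3. Solve each scalar problem with the conditional EPI.
4. Allocate the rate by the Karush–Kuhn–Tucker conditions.

To be self-contained, that route also needs a proof of the EPI, for example by heat flow or by the transport argument of Rioul (2017). Our proof keeps step 1. It replaces the other three steps, and the proof of the EPI, by Lemma 4.1 and the calculation in Section 4.2. Because it involves only divergences, it raises no questions about the regularity of the posteriors.

Gaussian optimality can also be obtained from the relation between mutual information and mean square error (see the references in Dikshtein et al., 2022b), or from general extremality theorems (Liu et al., 2017). Galstyan et al. (2025) explain the solution geometrically within the class of linear encoders. Armstrong (2026) reduces the source to a sufficient statistic and then applies the original eigenvalue calculation.

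### 6.2 Strong data processing

Lemma 4.1 is not new. It is the Gaussian strong data processing inequality, an integrated form of the logarithmic Sobolev inequality of Gross (1975). Its scalar version for mutual information appears in Erkip and Cover (1998).

Our proof of the lemma adapts the argument of Kamath and Nair (2015). They obtained the constant $k/n$ for partial sums of i.i.d. variables, strengthening a theorem of Dembo et al. (2001) on maximal correlation. The monotonicity in (8) is the one behind the inequalities of Han (1978). Courtade and Wang (2025) use the related inequality of Shearer to bound logarithmic Sobolev constants of convolutions. In our version, the matrix $R$ and the noise $Z$ allow one splitting to handle all the coordinates at once.

### 6.3 Phase transitions

Bounding the objective one posterior at a time goes back to the convex envelope method of Witsenhausen and Wyner (1975). In their terms, $q$ specifies a supporting hyperplane. The first critical value of $\beta$ is known to be the reciprocal of the strong data processing constant (Anantharam et al., 2013; Wu et al., 2019). Wu and Fischer (2020) relate the later transitions to correlations conditioned on the representation, through a local second-order analysis. Section 4.2 turns a condition of this kind into a global certificate for every $\beta$. We have not found this derivation of Theorem 3.1 in earlier work.

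## 7. Discussion

Strong data processing is usually invoked to explain why the trivial representation is optimal for small $\beta$. For Gaussian variables the same explanation covers every $\beta$, once the prior is replaced by a posterior of the solution. The critical values and the weights both come from the cap in (10).

The proof depends on two features of Gaussian laws. They can be split into any number of i.i.d. pieces, which gives the inequality. The posteriors of a noisy projection are translates of one another, which gives the equality. An extension to other families would need a substitute for each.

## Appendix A. All optimal representations

This appendix is not needed for Theorem 3.1. It shows in what sense the solution is unique.

**Proposition A.1** *A representation $T$ is optimal if and only if, for almost every $t$, the posterior $p(x|t)$ is Gaussian with covariance $(\Sigma_x^{-1}+A^\top A)^{-1}$. In particular, $T=BX+\eta$, with independent Gaussian noise of invertible covariance $\Sigma_\eta$, is optimal if and only if $B^\top\Sigma_\eta^{-1}B=A^\top A$.*

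**Proof:** The posterior covariance for $BX+\eta$ is $(\Sigma_x^{-1}+B^\top\Sigma_\eta^{-1}B)^{-1}$, so the second statement follows from the first. A representation with the stated posteriors has the same conditional differential entropies $h(X|T)$ and $h(Y|T)$ as $T^*$, and is therefore optimal.

Conversely, let $T$ be optimal. We may assume $\beta>1$. Indeed, if $\beta\le1$, raising it to slightly more than $1$ keeps $A=0$, keeps the minimum equal to zero, and does not increase $\mathcal L(T)$.

Equality in (11) forces equality in (7), with finite divergences, for almost every posterior $\mu$. We show that any such $\mu$ is a translate of $q_X$. Use the scaling and notation of the proof of Lemma 4.1, with $n$ even and $k=\lceil\theta n\rceil$. By (8), the sequence $e_j=\frac jnD_n-D_j$ is concave, and $e_0=e_n=0$. Also $D_k\ge D(\mu'\|q_Y)=\theta D_n$. Hence

$$\Big(\frac kn-\theta\Big)D(\mu\|q_X)\ \ge\ e_k\ \ge\ 2e_{n/2}\,\min\Big\{\frac kn,\,1-\frac kn\Big\}. \tag{13}$$

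Let $G=\sum_{j\le n/2}W_j-\sum_{j>n/2}W_j$. Under $Q$, and hence under $P$, this vector is standard Gaussian and independent of $X$. By (3), exchangeability and data processing,

$$2e_{n/2}=I(W_1,\dots,W_{n/2};\,W_{n/2+1},\dots,W_n)\ge I(X+G;X-G).$$

The last quantity does not depend on $n$. Letting $n\to\infty$ in (13) shows that it is zero, so $X+G$ and $X-G$ are independent under $P$.

The rest is the classical characterization of the Gaussian (Kac, 1939), which Geng and Nair (2014) also use to identify optimizers. If $\varphi$ is the characteristic function of $\mu$, independence gives

$$\varphi(u+w)\,e^{-\|u-w\|^2/2}=\varphi(u)\varphi(w)\,e^{-(\|u\|^2+\|w\|^2)/2}.$$

So the continuous function $g(u)=\varphi(u)e^{\|u\|^2/2}$ satisfies $g(u+w)=g(u)g(w)$ and $|g(u)|^2=g(u)g(-u)=1$. Hence $g(u)=e^{\mathrm i\,m^\top u}$ for some $m\in\mathbb R^d$, and $\mu=N(m,I_d)$ is a translate of $q_X$. In the original coordinates, $q_X$ has covariance $(\Sigma_x^{-1}+A^\top A)^{-1}$. □

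## References

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

J. Armstrong. Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. arXiv:2604.26744, 2026.

G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6:165–188, 2005.

T.A. Courtade and E. Wang. Subadditivity of the log-Sobolev constant on convolutions. arXiv:2508.19648, 2025.

A. Dembo, A. Kagan, and L.A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2):343–350, 2001.

M. Dikshtein, N. Weinberger, and S. Shamai. On information bottleneck for Gaussian processes. arXiv:2208.10136, 2022a.

M. Dikshtein, N. Weinberger, and S. Shamai. The compound information bottleneck outlook. arXiv:2205.04567, 2022b.

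E. Erkip and T.M. Cover. The efficiency of investment information. *IEEE Transactions on Information Theory*, 44(3):1026–1040, 1998.

V. Galstyan, A. Tjalma, and P.R. ten Wolde. Intuitive dissection of the Gaussian information bottleneck method with an application to optimal prediction. arXiv:2507.05183, 2025.

Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Transactions on Information Theory*, 60(4):2087–2104, 2014.

A. Globerson and N. Tishby. On the optimality of the Gaussian information bottleneck curve. Technical report, Hebrew University, 2004.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083, 1975.

T.S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2):133–156, 1978.

H. Hotelling. The most predictable criterion. *Journal of Educational Psychology*, 26:139–142, 1935.

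M. Kac. On a characterization of the normal distribution. *American Journal of Mathematics*, 61(3):726–728, 1939.

S. Kamath and C. Nair. The strong data processing constant for sums of i.i.d. random variables. In *IEEE International Symposium on Information Theory*, 2015.

J. Liu, T.A. Courtade, P. Cuff, and S. Verdú. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260, 2017.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

O. Rioul. Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory*, 63(6):3595–3599, 2017.

N. Tishby, F.C. Pereira, and W. Bialek. The information bottleneck method. In *Proceedings of the 37th Allerton Conference*, 1999.

H.S. Witsenhausen and A.D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5):493–501, 1975.

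T. Wu and I. Fischer. Phase transitions for the information bottleneck in representation learning. arXiv:2001.01878, 2020.

T. Wu, I. Fischer, I.L. Chuang, and M. Tegmark. Learnability for the information bottleneck. arXiv:1907.07331, 2019.
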